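\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\algo}{\textsc{ProgOT}}
\newcommand{\Tp}{\hat T_{\mathrm{Prog}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{An Exponential Separation between Progressive and\\ One-Step Entropic Transport Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The progressive solver \algo{} estimates an optimal transport map by composing several entropic maps, where the standard estimator uses one. We prove that composition can lower the sample complexity from exponential to polynomial in the dimension $d$. We work with the squared Euclidean cost, exactly solved subproblems and an explicit schedule. Our main upper bound does not involve $d$. It covers well-separated mixtures in which each component has its own unknown, independent signal coordinates, and the target has little variance in the remaining ones. This class contains an ill-conditioned pair on which $O(\log d)$ steps give vanishing error from $d^{O(1)}$ samples. On the same pair, with up to $2^{d/8}$ samples, every one-step entropic estimator has error bounded below, even if an oracle chooses its regularization, its dual potential and an arbitrary bilinear cost. A second separation holds for a standard Gaussian source and a target with a bounded, centered, isotropic spike of variance greater than one. There \algo{} recovers the non-identity part of the map to any fixed accuracy once $n\gg d\log^2 n$, which is optimal up to the logarithms. The plain entropic map does no better than the zero map until $n$ is exponential in $d$.
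\end{abstract}

\section{Introduction}

Aligning two high-dimensional datasets often comes down to estimating an optimal transport (OT) map from samples. A standard estimator is the entropic map \citep{pnw}, which is read off from a single run of Sinkhorn's algorithm \citep{cuturi}. Its regularization $\eps$ is hard to choose. A large value shrinks the predictions toward the mean of the target, and a small value makes them follow the noise in individual samples.

\citet{progot} proposed \algo{}, which moves the source part of the way along the entropic map, solves a new entropic problem, and repeats. On several single-cell and synthetic benchmarks, in dimension up to $256$, it improves on the cross-validated entropic map. Their theory does not account for this gain. It gives a squared error of order $n^{-1/d}$, up to logarithms, for steps of vanishing length. The one-step map is now known to attain the minimax rate $n^{-2/d}$ when $d>4$, the potential is smooth and strongly convex, and the source is doubling \citep{kato}. These results leave open whether progression gives an advantage in high dimension that no tuning of a single solve could reproduce.

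\textbf{Our contribution: progression learns the relevant directions.}
A single solve scores a target point $y$ by $x\cdot y$, and in high dimension uninformative coordinates dominate this score. A progressive step stretches the source along the directions in which the \emph{nearby target} varies. Repeating it amplifies the informative coordinates geometrically, even when they differ from one region to another. We show that
\begin{itemize}
\item on separated mixtures with independent local spikes, \algo{} satisfies an error bound that is free of the ambient dimension (Theorem~\ref{thm:upper});
\item on one such mixture, \algo{} needs $d^{O(1)}$ samples, while every one-step estimator needs $2^{\Omega(d)}$, whatever regularization, projection or bilinear cost it uses (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sep});
\item for a Gaussian source and a bounded isotropic spike above the noise level, \algo{} learns the map on the spike from a nearly optimal number of samples, almost linear in $d$, while the entropic map needs $e^{\Omega(d)}$ (Theorem~\ref{thm:gauss}).
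\end{itemize}

\section{Background}

\textbf{Optimal transport.}
We use the cost $\frac12|x-y|^2$ on $\R^d$. If $\mu,\nu$ have finite second moments and $\mu$ has a density, the OT map $T_0$ is the unique gradient of a convex function that pushes $\mu$ to $\nu$ \citep{brenier}. We observe independent samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$, with empirical measures $\hat\mu,\hat\nu$. Errors are measured out of sample, in $L^2(\mu)$.

\textbf{Entropic OT.}
The entropic plan between $\mu$ and $\nu$ is the unique coupling with a density of the form $\exp(x\cdot y/\eps+f(x)+g(y))$ with respect to $\mu\otimes\nu$ \citep{nutz}. The entropic map is its conditional mean, defined for all $x\in\R^d$ by
\begin{equation}\label{eq:ent}
T_\eps(x)=\frac{\int y\,e^{x\cdot y/\eps+g(y)}\,\dd\nu(y)}{\int e^{x\cdot y/\eps+g(y)}\,\dd\nu(y)} .
\end{equation}
Its Jacobian is $\eps^{-1}$ times the conditional covariance of $y$. For bounded data, $T_\eps$ can be estimated at the rate $e^{O(1/\eps)}/\sqrt n$ in any dimension \citep{rs}. This helps in estimating $T_0$ only if $T_\eps$ is close to $T_0$ at a moderate value of $\eps$.

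\textbf{Low-dimensional structure.}
In the spiked transport model of \citet{nwr}, the two measures differ only on an unknown low-dimensional subspace. \citet{dnwp1} study map estimation in this model. Both works give evidence that general spikes are computationally hard to exploit; the spikes below are visible in global or local second moments. Practical methods learn a projection \citep{paty} or a bilinear cost \citep{sebbouh}, and then transport with respect to it. Theorem~\ref{thm:lower} applies to the entropic maps obtained in this way.

The link between softmax averaging and principal components is not new. It underlies the phase transitions of deterministic annealing \citep{rose}, and appears in recent work on attention \citep{li,maulen}. Our use of volume growth to bound a conditional variance is related to arguments of \citet{mss} for Lloyd's algorithm and of \citet{feng} for the Sinkhorn divergence flow.

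\section{Progressive Estimation in High Dimension}

\subsection{Method}

\begin{definition}[\algo{}, \citealp{progot}]
Fix steps $\alpha_k\in(0,1)$ and regularizations $\eps_k>0$, and set $\hat X_0(x)=x$. Let $\mathcal E_k$ be the entropic map from $(\hat X_k)_\#\hat\mu$ to $\hat\nu$ with regularization $\eps_k$, and let
\[
\hat X_{k+1}=(1-\alpha_k)\hat X_k+\alpha_k\,\mathcal E_k\circ\hat X_k .
\]
The estimator after $K$ steps is $\Tp=\mathcal E_K\circ\hat X_K$.
\end{definition}

We write $X_k$ and $T_{\mathrm{Prog}}$ for the same construction applied to $(\mu,\nu)$. All entropic problems are solved exactly. We use the \emph{harmonic schedule} with parameter $N>0$,
\begin{equation}\label{eq:sched}
\eps_k=\frac1{N+k},\qquad \alpha_k=\frac1{N+k+1}.
\end{equation}
Since $\eps_k=\eps_0\prod_{l<k}(1-\alpha_l)$, the regularization varies linearly with the elapsed time, as it does in the scheduler of \citet{progot}. In the variable $\hat\theta_k=\hat X_k/\eps_k$, the iteration reads
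\begin{equation}\label{eq:theta}
\hat\theta_0(x)=Nx,\qquad \hat\theta_{k+1}=\hat\theta_k+\hat T_k\circ\hat\theta_k,\qquad \Tp=\hat T_K\circ\hat\theta_K,
\end{equation}
where $\hat T_k$ is the entropic map from $(\hat\theta_k)_\#\hat\mu$ to $\hat\nu$ with regularization $1$. Each step therefore multiplies the Jacobian of $\hat\theta_k$ by the identity plus a local covariance of the target.

We compare \algo{} with the following class.

\begin{definition}[One-step estimators]\label{def:one}
For data in the unit ball, a one-step estimator is a map
\begin{equation}\label{eq:one}
T(x)=A'x+\sum_{j=1}^n p_j(x)\,b_j,\qquad
p_j(x)=\frac{\exp(x^\top Ay_j+g_j)}{\sum_l\exp(x^\top Ay_l+g_l)},
\end{equation}
where $A,A'\in\R^{d\times d}$, $\|A'\|_{\mathrm{op}}\le1$, $g\in\R^n$ and $|b_j|\le1$. The parameters may depend in any way on the samples and on $(\mu,\nu)$.
\end{definition}

The entropic map has $A=I/\eps$, $A'=0$ and $b_j=y_j$. Other choices of $g$ cover unbalanced and early-stopped solvers. Other choices of $A$, $A'$ and $b_j$ cover PCA, projection pursuit and learned bilinear costs. Lower bounds pass to pointwise limits of \eqref{eq:one}, so they also cover $\eps=0$.

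\subsection{Theoretical Guarantees}

We call a pair of measures on the unit ball of $\R^d$ \emph{locally spiked} if the following hold.
\begin{description}
\item[(A1)] $\mu=\sum_{m=1}^M\omega_m\mu_m$ has a density, and $\nu=\sum_{m=1}^M\omega_m\nu_m$ has the same weights. Both $\mu_m$ and $\nu_m$ are supported in a closed convex set $C_m$ of diameter at most $\rho$, and these sets are at distance at least $2\rho$ from one another.
\item[(A2)] For each $m$ there are orthonormal vectors $v_{m,1},\dots,v_{m,r}$ such that, under both $\mu_m$ and $\nu_m$, the $r$ coordinates along them and the projection onto their orthogonal complement are mutually independent. Under $\nu_m$, this projection has total variance at most $\sigma^2$.
\item[(A3)] Under $\nu_m$, each of the $r$ coordinates has variance at least $s^2$. Under $\mu_m$, each lies in an interval $I$ of length $|I|\ge1/L$ and has density at most $B/|I|$. Here $L,B\ge1$.
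\end{description}
The algorithm is given neither the components nor the directions, and the directions may span $\R^d$. The source may vary far less along them than in the other directions. The map $T_0$ need not be continuous.

\begin{theorem}[Dimension-free error of \algo{}]\label{thm:upper}
Assume \textbf{(A1)}--\textbf{(A3)}, and use the schedule \eqref{eq:sched} with $N\ge K\ge2+18s^{-2}\log L$. Then, for an absolute constant $C$,
\[
\E\|\Tp-T_0\|_{L^2(\mu)}\le C\sqrt{\frac{r\log(2BK)}{K}}+2\sigma+2^K\sqrt{2M}\,e^{-\rho^2N/2}+\frac{e^{CN}}{\sqrt n}.
\]
\end{theorem}

Fix $r,s,\rho,B$ and $\delta>0$. Taking $K=O(\log L)+O_\delta(1)$ and $N=O(K+\log M)$ gives error at most $2\sigma+\delta$ from $C_\delta(LM)^{O(1)}$ samples, with an exponent that does not depend on $\delta$.

\begin{theorem}[Lower bound for all one-step estimators]\label{thm:lower}
Let $d$ exceed an absolute constant and let $0<\sigma\le1/20$. There is a pair $(\mu,\nu)$ in $\R^d$ satisfying \textbf{(A1)}--\textbf{(A3)} with
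\[
r=B=1,\qquad\rho=\tfrac16,\qquad s^2=\tfrac1{600},\qquad M\le d^2,\qquad L=d^2\sigma^{-4},
\]
for which the following holds. If $n\le2^{d/8}$, then with probability at least $1-2^{-d/2}$, all one-step estimators $T$ satisfy $\|T-T_0\|_{L^2(\mu)}\ge10^{-3}$.
\end{theorem}

Taking $\sigma=1/d$ in the two theorems gives the separation.

\begin{corollary}[Exponential separation]\label{cor:sep}
There is an absolute constant $C$ such that, for all large $d$, there are a pair $(\mu,\nu)$ on the unit ball of $\R^d$ and a harmonic schedule with $K\le N\le C\log d$ with the following property. Whenever $d^C\le n\le2^{d/8}$,
\[
\E\|\Tp-T_0\|_{L^2(\mu)}\le C\sqrt{\frac{\log\log d}{\log d}},
\]
while with probability at least $1-2^{-d/2}$ all one-step estimators have error at least $10^{-3}$.
\end{corollary}

The exponent $C$ is large and we have not optimized it. Full proofs are in Appendix~\ref{app}.

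\begin{proof}[Proof sketch]
For the upper bound, the population iteration nearly decouples across components (Lemma~\ref{lem:decouple}), and within a component it factorizes across coordinates. Along a spike, each step stretches the source by one plus the conditional variance of the target. The length of the stretched source can grow only linearly, so this variance must become small (Lemma~\ref{lem:1d}). This takes $O(\log L)$ steps, which is few enough for Proposition~\ref{prop:sampling} below to transfer the conclusion to samples.

For the lower bound, we differentiate the weights $p_j$ along the least singular direction of $A$. Because the target samples are in general position, this derivative is controlled by the divergence of a bounded vector field, and the scale of $A$ cancels. The weights therefore barely change across the thin direction of the source. One pair of samples per component may escape this argument, but it contributes only a single sigmoid, which cannot fit $T_0$.
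\end{proof}

\begin{proposition}[Sampling error]\label{prop:sampling}
For any $\mu,\nu$ on the unit ball and the schedule \eqref{eq:sched} with $N\ge K\ge1$, we have $\E\|\Tp-T_{\mathrm{Prog}}\|_{L^2(\mu)}\le e^{CN}/\sqrt n$, where $C$ is absolute.
\end{proposition}

\section{Nearly Optimal Sample Complexity for a Gaussian Source}

The source in Theorem~\ref{thm:lower} is ill-conditioned. Against the plain entropic map, an exponential separation already holds for $\mu=\mathcal N(0,I_d)$.

Fix a measure $\nu_*$ on $\R^r$, supported in the ball of radius $R$, with mean zero and covariance $\lambda I_r$, where $\lambda>1$. Let $U\in\R^{d\times r}$ be an unknown matrix with orthonormal columns. Let $\nu$ be the law of $Uu+w$, where $u\sim\nu_*$ and $w\sim\mathcal N(0,I-UU^\top)$ are independent. This is an instance of the spiked transport model. If $t_0$ is the OT map from $\mathcal N(0,I_r)$ to $\nu_*$, then
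\[
T_0(x)=T_*(x)+(I-UU^\top)x,\qquad T_*(x)=U\,t_0(U^\top x).
\]
We estimate the non-identity part $T_*$. The zero map has squared error $\|T_*\|_{L^2(\mu)}^2=r\lambda$.

\begin{theorem}[Gaussian spiked model]\label{thm:gauss}
Fix $\nu_*$ and let $d\to\infty$.
\begin{enumerate}
\item[(i)] Suppose $n/(d\log^2n)\to\infty$. Use the schedule \eqref{eq:sched} with
\[
K=\Big\lceil 10\log n\Big/\log\tfrac{2+2\lambda}{3+\lambda}\Big\rceil,\qquad 0<N\le n^{-10}(2+\lambda)^{-2K},
\]
except that $\eps_K$ is $\kappa$ times the root mean square distance of the points $\hat X_K(x_i)$ from their mean. For every $\delta>0$ there is $\kappa_0=\kappa_0(\delta,\nu_*)$ such that, for each fixed $\kappa\in(0,\kappa_0]$, we have $\mathbb P(\|\Tp-T_*\|_{L^2(\mu)}>\delta)\to0$.
\item[(ii)] For an absolute $c>0$ and large $d$, with probability at least $1-2n^2e^{-cd}$, the map \eqref{eq:ent} built on $\hat\nu$ satisfies, for all $\eps>0$ and all $g$,
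\[
\|T_\eps-T_*\|_{L^2(\mu)}^2\ge\|U^\top(T_\eps-T_0)\|_{L^2(\mu)}^2\ge r\lambda-8\pi R^3\sqrt{\frac{r\log n}{d}}.
\]
\item[(iii)] If $n=o(d)$, then every estimator $\hat T$ has $\sup_U\mathbb P(\|\hat T-T_*\|_{L^2(\mu)}\ge\sqrt{r\lambda}/2)\ge\frac12-o(1)$.
\end{enumerate}
\end{theorem}

In (i), the first regularization is very large and nearly collapses the source onto the mean of the target. The next steps expand the collapsed cloud along the spike, by a power iteration, and the last step solves what is in effect an $r$-dimensional problem. Isotropy ensures that all directions of the spike expand at the same rate; for $r=1$ it is no restriction. Explicit PCA would also find this spike, whereas by Theorem~\ref{thm:lower} no linear preprocessing suffices for local spikes.

\section*{Conclusion}

On the models studied here, logarithmically many progressive steps reduce the sample complexity of entropic map estimation from exponential to polynomial in the dimension. For local spikes, no choice of regularization or bilinear cost lets a single solve do the same. The results concern the harmonic schedule and rely on independence between signal and noise coordinates. The error in Theorem~\ref{thm:upper} decays only logarithmically in $n$, and Theorem~\ref{thm:lower} does not exclude nonlinear preprocessing such as clustering. We do not know whether a number of steps growing with $d$ is necessary.

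\appendix
\section{Proofs}\label{app}

\paragraph{Notation conventions.}
We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms. For an array indexed by samples or by pairs of samples, $\|\cdot\|_n$ is the root mean square of its entries, and $\langle\cdot,\cdot\rangle_n$ is the corresponding inner product. We set $(u\oplus v)_{ij}=u_i+v_j$. The population versions of the objects in \eqref{eq:theta} are $\theta_k$ and $T_k$. Constants $C$ may change from line to line, and are absolute except in Section~\ref{app:gauss}.

\subsection{Properties of entropic maps}

Part (b) of the next lemma is a form of the strong concavity argument used by \citet{rs}.

\begin{lemma}\label{lem:scale}
(a) Suppose a coupling has log-density $\ell(x,y)=c(x,y)+f(x)+g(y)$ with respect to the product of its marginals, and $|c|\le b$. Then $|\ell|\le4b$. This also holds at any further point $x$ where $|c(x,\cdot)|\le b$ and $f(x)$ is defined by normalization in $y$.

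(b) Let $\ell$ and $\ell'=\ell+E+u\oplus v$ be $n\times n$ matrices with entries in $[-b,b]$, where $\sum_jv_j=0$. Suppose that all row and column averages of $(e^{\ell'_{ij}})$ equal $1$, and that the vectors of row averages and of column averages of $(e^{\ell_{ij}})$ are within $\zeta$ of $1$ in $\|\cdot\|_n$. Then $\|v\|_n\le6e^{2b}(\|E\|_n+\zeta)$.
\end{lemma}

\begin{proof}
(a) The products $e^{\ell(x,y)}e^{\ell(x',y')}$ and $e^{\ell(x,y')}e^{\ell(x',y)}$ agree up to a factor $e^{4b}$. Integrate both over $x'$ and $y'$.

(b) Let $D=\ell'-\ell$. As $v$ is centered, $\|u\|_n^2+\|v\|_n^2=\|D-E\|_n^2$. This proves the claim if $\|D\|_n\le\|E\|_n$. Otherwise $\|D-E\|_n\le2\|D\|_n$, and
\[
e^{-b}\|D\|_n^2\le\langle e^{\ell'}-e^{\ell},E+u\oplus v\rangle_n\le e^b\|D\|_n\|E\|_n+3\zeta\|D\|_n .
\]
Divide by $\|D\|_n$ and use $\|v\|_n\le2\|D\|_n$.
\end{proof}

For a bounded random vector $\theta$ on a probability space $(\Omega,P)$, let $G_\nu(\theta)$ be the entropic map from the law of $\theta$ to $\nu$, with regularization $1$, evaluated at $\theta$. The following estimate uses the argument of \citet{dnwp2}, on which the stability bound of \citet{progot} also rests.

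\begin{lemma}\label{lem:nonexp}
If $\nu$ is supported in the unit ball, then in $L^2(P)$,
\[
\|G_\nu(\theta)-G_\nu(\theta')\|^2\le\langle\theta-\theta',G_\nu(\theta)-G_\nu(\theta')\rangle .
\]
In particular, $G_\nu$ is monotone and $1$-Lipschitz.
\end{lemma}

\begin{proof}
View the two entropic plans $\pi,\pi'$ as couplings of $P$ and $\nu$. Their potentials integrate to zero against $\pi-\pi'$, so the right side equals $\KL(\pi|\pi')+\KL(\pi'|\pi)$. At each point of $\Omega$, the two conditional means differ by at most the $L^1$ distance between the conditional laws. By Pinsker's inequality, the square of this distance is at most the sum of the two conditional relative entropies. Integrate over $\Omega$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
All iterates $\theta_k(x)$ and $\hat\theta_k(x)$ have norm at most $2N$. By Lemma~\ref{lem:scale}(a), all log-densities are $O(N)$, and all potentials have oscillation $O(N)$. Let $g_k$ be the target potential of $T_k$. Define $\tilde T_k$ by \eqref{eq:ent} with $\eps=1$, the potential $g_k$ and the measure $\hat\nu$. Its numerator and denominator are averages of bounded i.i.d.\ terms, so
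\begin{equation}\label{eq:mc}
\E|\tilde T_k(\theta)-T_k(\theta)|^2\le e^{CN}/n\qquad\text{for each fixed }|\theta|\le2N .
\end{equation}
Let $\ell_{ij}$ be the population log-density at $(\theta_k(x_i),y_j)$. In the same way, its row and column error $\zeta_k$ satisfies $\E\zeta_k\le e^{CN}/\sqrt n$.

Take any points $\theta_i'$ of norm at most $2N$, and let $T'$ be the entropic map from their empirical measure to $\hat\nu$. Apply Lemma~\ref{lem:scale}(b) with $E_{ij}=(\theta_i'-\theta_k(x_i))\cdot y_j$. It shows that $T'$ has target potential $g_k(y_j)+v_j$ with $\|v\|_n\le e^{CN}(\|\theta'-\theta_k\|_n+\zeta_k)$. Along the segment $g_k+tv$, $0\le t\le1$, all softmax weights are at most $e^{CN}/n$. The derivative of their barycenter in $t$ is the covariance of $y_j$ and $v_j$ under these weights, which is at most $e^{CN}\|v\|_n$. Hence
\begin{equation}\label{eq:sup}
\sup_{|\theta|\le2N}|T'(\theta)-\tilde T_k(\theta)|\le e^{CN}\big(\|\theta'-\theta_k\|_n+\zeta_k\big).
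\end{equation}

Let $e_k=\|\hat\theta_k-\theta_k\|_n$ be the in-sample error. Lemma~\ref{lem:nonexp}, applied on the sample, gives
\[
e_{k+1}\le2e_k+\|G_{\hat\nu}(\theta_k)-T_k\circ\theta_k\|_n .
\]
The last term has mean at most $e^{CN}/\sqrt n$, by \eqref{eq:sup} with $\theta'=\theta_k$ and by \eqref{eq:mc}; here we use that $\tilde T_k$ is independent of the $x_i$. Since $e_0=0$ and $K\le N$, we obtain $\E e_k\le e^{CN}/\sqrt n$ for all $k\le K$.

Now \eqref{eq:sup} with $\theta'=\hat\theta_k$, together with \eqref{eq:mc}, gives $\E\|(\hat T_k-T_k)\circ\theta_k\|_{L^2(\mu)}\le e^{CN}/\sqrt n$. The map $\hat T_k$ is $1$-Lipschitz, because its Jacobian is the covariance of a vector in the unit ball. Thus
\[
\E\|\hat T_k\circ\hat\theta_k-T_k\circ\theta_k\|_{L^2(\mu)}\le\E\|\hat\theta_k-\theta_k\|_{L^2(\mu)}+e^{CN}/\sqrt n .
\]
Inserting this in \eqref{eq:theta} costs a further factor $2^K$, and the case $k=K$ is the claim.
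\end{proof}

\subsection{Remaining ingredients for Theorem~\ref{thm:upper}}

Let $\theta_k^\circ$ and $T^\circ_{\mathrm{Prog}}$ be obtained by running the population iteration separately on each pair $(\mu_m,\nu_m)$.

\begin{lemma}[Decoupling]\label{lem:decouple}
Under \textbf{(A1)}, $\|T_{\mathrm{Prog}}-T^\circ_{\mathrm{Prog}}\|_{L^2(\mu)}\le2^K\sqrt{2M}\,e^{-\rho^2N/2}$.
\end{lemma}

\begin{proof}
Fix $k$, and write $\eps=\eps_k\le1/N$ and $c(x,y)=\frac12|x-y|^2$. By convexity, the $k$-th iterate $\mu_m'$ of the $m$-th separate problem is supported in $C_m$. Write the density of its entropic plan $\pi_m$ as $e^{(f_m+g_m-c)/\eps}$. The sum $\int f_m\dd\mu_m'+\int g_m\dd\nu_m$ is the entropic cost, which is nonnegative, so we may take both integrals to be nonnegative. Jensen's inequality in the marginal constraint gives $f_m(x)\le\int(c(x,\cdot)-g_m)\dd\nu_m\le\rho^2/2$. Likewise $g_m\le\rho^2/2$.

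Set $\mu'=\sum\omega_m\mu_m'$ and $\pi^\circ=\sum\omega_m\pi_m$. Let $\Gamma$ be the measure whose density with respect to $\mu'\otimes\nu$ on $C_m\times C_{m'}$ is
\[
(\omega_m\omega_{m'})^{-1/2}e^{(f_m(x)+g_{m'}(y)-c(x,y))/\eps}.
\]
On diagonal blocks, $\Gamma=\pi^\circ$. On the other blocks $c\ge2\rho^2$, so their total mass is at most $\eta=Me^{-\rho^2N}$.

Let $\pi$ be the entropic plan between $\mu'$ and $\nu$. Then $\log(\dd\pi/\dd\Gamma)$ is a function of $x$ plus a function of $y$, so it has the same integral under $\pi$ and $\pi^\circ$. Therefore
\[
\KL(\pi^\circ|\pi)=-\int\log\frac{\dd\pi}{\dd\Gamma}\,\dd\pi\le\log(1+\eta)\le\eta .
\]
By Pinsker's inequality, the $k$-th increment of the separate iteration is within $\sqrt{2\eta}$ of $G_\nu(\theta_k^\circ)$ in $L^2(\mu)$. By Lemma~\ref{lem:nonexp}, the distances $e_k=\|\theta_k-\theta_k^\circ\|_{L^2(\mu)}$ satisfy $e_{k+1}\le2e_k+\sqrt{2\eta}$. The two outputs then differ by at most $e_K+\sqrt{2\eta}\le2^K\sqrt{2\eta}$.
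\end{proof}

\begin{lemma}[One coordinate]\label{lem:1d}
Let $d=1$, and suppose that $\mu,\nu$ are supported in $[-1,1]$ and satisfy \textbf{(A3)}. If $N\ge1$ and $K\ge2+18s^{-2}\log L$, then $\|T_{\mathrm{Prog}}-T_0\|_{L^2(\mu)}^2\le C\log(2BK)/K$.
\end{lemma}

\begin{proof}
We may assume that $s^2\le1$ is exactly the variance of $\nu$. For $x\in I$, let $\tau_k(x)=T_k'(\theta_k(x))\in[0,1]$ be the conditional variance of the target, and let $V_k=\int\tau_k\dd\mu$. Then
\[
\theta_{k+1}'=(1+\tau_k)\,\theta_k'>0 .
\]
Both $T_{\mathrm{Prog}}$ and $T_0$ are nondecreasing, so they couple their laws optimally. The last entropic plan provides another coupling of these laws, whose mean squared distance is $V_K$. Hence $\|T_{\mathrm{Prog}}-T_0\|^2\le V_K$.

\emph{The sequence $V_k$ is nonincreasing.} Write $G_k=G_\nu(\theta_k)=\theta_{k+1}-\theta_k$. Lemma~\ref{lem:nonexp} gives $\langle G_k,G_{k+1}-G_k\rangle\ge0$, so $\|G_{k+1}\|\ge\|G_k\|$. The claim follows from $V_k=\int y^2\dd\nu-\|G_k\|^2$.

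\emph{Initial expansion.} Let $D_k$ be the length of $\theta_k(I)$, so that $D_0\ge1/L$. Let $k_0$ be the first index with $D_k\ge1$. After centering $\theta_k$, Lemma~\ref{lem:scale}(a) shows that the conditional densities with respect to $\nu$ lie in $[e^{-2D_k},e^{2D_k}]$. It follows that $s^2e^{-2D_k}\le\tau_k\le s^2e^{2D_k}$ on $I$. For $k<k_0$ this gives
\[
D_{k+1}\ge(1+s^2/8)D_k,\qquad \max_I\tau_k-\min_I\tau_k\le8s^2D_k .
\]
Consequently $k_0\le1+9s^{-2}\log L\le K/2$ and $\sum_{k<k_0}D_k\le9/s^2$. The oscillation of $\log\theta_{k_0}'$ on $I$ is thus at most $72$, and so $\theta'_{k_0}\ge e^{-72}D_{k_0}/|I|$.

\emph{Later steps.} Since $|T_k|\le1$, we have $D_K\le D_{k_0}+2K\le3KD_{k_0}$. Also $\int\theta_K'\dd\mu\le BD_K/|I|$. Using $t\le\log_2(1+t)$ on $[0,1]$ and Jensen's inequality,
\[
\frac K2V_K\le\sum_{k=k_0}^{K-1}V_k\le\int\log_2\frac{\theta_K'}{\theta_{k_0}'}\,\dd\mu\le\log_2(3e^{72}BK).\qedhere
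\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In any coupling of $\mu$ and $\nu$, the mass leaving $C_m$ equals the mass entering it. If there is such mass, matching it inside $C_m$ instead lowers the cost. Hence $T_0$ restricts to the OT map from $\mu_m$ to $\nu_m$. By \textbf{(A2)}, this map is the product of the OT maps of the $r+1$ factors.

The entropic plan between product measures is the product of the entropic plans. By induction, the separate iteration therefore factorizes in the same way. Lemma~\ref{lem:1d} bounds its error in each of the $r$ coordinates. In the remaining factor, both $T_0$ and the conditional mean $T^\circ_{\mathrm{Prog}}$ are within $\sigma$ of the mean of the target in $L^2(\mu_m)$. Thus
\[
\|T^\circ_{\mathrm{Prog}}-T_0\|_{L^2(\mu)}\le C\sqrt{r\log(2BK)/K}+2\sigma .
\]
Add the bounds of Lemma~\ref{lem:decouple} and Proposition~\ref{prop:sampling}.
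\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instance.}
In this section, set
\[
R=\tfrac1{20},\qquad a=\frac{\sigma^4}{d^2},\qquad\phi=\frac1{4\sqrt d},\qquad\beta=\frac{\sigma^2}{100},\qquad M=\binom d2 .
\]
Let $c_1,\dots,c_M$ be the points $(e_i+e_j)/(2\sqrt2)$, $i<j$, where $(e_i)$ is the standard basis. They have norm $1/2$ and mutual distances at least $1/2$. Choose unit vectors $v_1,\dots,v_M$ such that
\begin{equation}\label{eq:spread}
\text{for every unit vector $q$, at least half of the indices $m$ satisfy }|q\cdot v_m|\ge\phi .
\end{equation}
Independent uniform vectors have this property with positive probability when $d$ is large. Indeed, each slab $\{|q\cdot v|<\phi\}$ has probability at most $\phi\sqrt d=1/4$. Slabs have VC dimension $O(d)$, so their empirical frequencies are uniformly within $O(\sqrt{d/M})$ of their probabilities in expectation \citep[Section~8.3]{vershynin}.

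Take equal weights $\omega_m$, and let $\mu_m$ and $\nu_m$ be the laws of
\[
c_m+a\xi v_m+z\qquad\text{and}\qquad c_m+R\chi v_m+w .
\]
Here $\xi$ is uniform on $[-1,1]$ and $\chi$ is uniform on $\{-1,0,1\}$. The vectors $z$ and $w$ are uniform on the centered balls of radii $R$ and $\sigma$ in $v_m^\perp$, and all four variables are independent. Assumptions \textbf{(A1)}--\textbf{(A3)} hold with the stated parameters, with $C_m$ the ball of radius $1/12$ around $c_m$. On component $m$ we have $v_m\cdot(T_0-c_m)=S(\xi)$, where the staircase $S$ equals $-R$, $0$, $R$ on the three thirds of $[-1,1]$.

\begin{lemma}[General position]\label{lem:gp}
If $d$ is large and $n\le2^{d/8}$, then with probability at least $1-2^{-d/2}$ the following holds. For every line $\mathcal L$ through the origin, at most one pair $\{j,l\}$ with $j\ne l$ satisfies $\dist(y_j-y_l,\mathcal L)\le\beta$.
\end{lemma}

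\begin{proof}
Take two different pairs, with differences $\Delta=y_j-y_l$ and $\Delta'=y_{j'}-y_{l'}$. We may assume $j\notin\{j',l'\}$. Condition on everything except the noise $w_j$ of $y_j$, which is uniform on a $(d-1)$-dimensional ball of radius $\sigma$. If $\dist(\Delta,\R\Delta')\le\sigma/4$, then $w_j$ lies within $\sigma/4$ of a fixed affine line in its hyperplane. Comparing volumes, this has probability at most $C\sqrt d\,4^{-d}\le2^{-d}$. By a union bound, with probability at least $1-n^42^{-d}$ we have $\dist(\Delta,\R\Delta')>\sigma/4$ for all choices of two different pairs, in either order.

On this event, suppose that $\Delta$ and $\Delta'$ are both within $\beta$ of $\R e$, where $|e|=1$. Then $|e\cdot\Delta|\le2$ and $|e\cdot\Delta'|\ge\sigma/4-\beta\ge\sigma/8$. Hence
\[
\Big|\Delta-\frac{e\cdot\Delta}{e\cdot\Delta'}\Delta'\Big|\le\beta\Big(1+\frac{16}\sigma\Big)<\frac\sigma4,
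\]
a contradiction.
\end{proof}

\begin{lemma}[One sigmoid is not enough]\label{lem:sig}
If $h(\xi)=a_0+a_1/(1+e^{a_2\xi+a_3})$ with real coefficients, then $\frac12\int_{-1}^1|h-S|\ge R/12$.
\end{lemma}

\begin{proof}
Let $J(t)=|h(t+\frac13)-h(t)|$. The derivative of the logistic function is log-concave, and convolution preserves log-concavity. So $J$ is log-concave or zero, and $J(t+\frac13)\ge\min\{J(t),J(t+\frac23)\}$.

For $t\in(-\frac23,-\frac13)$, the values of $S$ at $t+i/3$, $i=0,\dots,3$, are $-R,0,0,R$. Let $\delta_i$ be the value of $|h-S|$ at these points. The previous inequality gives $\delta_1+\delta_2\ge R-\max\{\delta_0+\delta_1,\delta_2+\delta_3\}$, so $\sum_i\delta_i\ge R/2$. The four points sweep disjoint intervals of length $1/3$. Integrating in $t$ gives $\int|h-S|\ge R/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Work on the event of Lemma~\ref{lem:gp}, and fix $T$ as in \eqref{eq:one}. By dominated convergence we may assume that $A$ is invertible. Let $\gamma>0$ be its least singular value, and let $q$ be a unit vector with $|A^\top q|=\gamma$. Fix $m$ with $|q\cdot v_m|\ge\phi$, and write $v=v_m$ and $H=v^\perp$.

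Take the polar decomposition $A^\top|_H=OP$. Here $O:H\to\R^d$ is an isometry, and $P$ is symmetric on $H$ with $P\succeq\gamma I$. Let $\mathcal L$ be the line orthogonal to the range of $O$. Call a pair $\{j,l\}$ \emph{exceptional} if $y_j-y_l$ is within $\beta$ of $\mathcal L$. There is at most one such pair. Let
\[
Q(x)=\sum_{j\ne l,\ \{j,l\}\text{ not exceptional}}p_j(x)p_l(x).
\]
Let $\tilde p$ be the vector $p$ with the two exceptional entries, if there are any, replaced by their sum.

\emph{Step 1: $Q$ is small on average.} Consider the field $F(x)=O^\top\sum_jp_j(x)y_j$, which takes values in $H$ and has norm at most $1$. Let $\Sigma(x)$ be the covariance of the $y_j$ under $p(x)$. The divergence of $F$ along $H$ is
\[
\tr(O^\top\Sigma OP)\ge\gamma\tr(O^\top\Sigma O)=\frac\gamma2\sum_{j,l}p_jp_l\dist(y_j-y_l,\mathcal L)^2\ge\frac{\gamma\beta^2}2Q .
\]
By the divergence theorem, the average of $Q$ over any ball of radius $R$ in any translate of $H$ is at most $2d/(R\gamma\beta^2)$.

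\emph{Step 2: the merged weights barely vary along $q$.} We have
\[
\partial_qp_j=\sum_lp_jp_l\,(A^\top q)\cdot(y_j-y_l).
\]
The two terms of the exceptional pair cancel when its entries are added. Hence $|\partial_q\tilde p|_1\le2\gamma Q$. With $(z,\xi)$ distributed as in the definition of $\mu_m$, put
\[
x(z,\xi)=c_m+z+\frac{a\xi}{q\cdot v}\,q .
\]
For fixed $\xi$, this point is uniform on a ball of the kind considered in Step 1. Therefore
\begin{equation}\label{eq:var}
\E_z\int_{-1}^1\big|\partial_\xi\tilde p(x(z,\xi))\big|_1\dd\xi\le2\cdot\frac a\phi\cdot2\gamma\cdot\frac{2d}{R\gamma\beta^2}=O(d^{-1/2}).
\end{equation}

\emph{Step 3: conclusion.} Fix $z$. The logarithm of the ratio of the two exceptional weights is affine in $\xi$. If we freeze $\tilde p$ and $A'x$ at their values at $\xi=0$, the function $\xi\mapsto v\cdot(T(x(z,\xi))-c_m)$ therefore takes the form in Lemma~\ref{lem:sig}. Freezing changes it by at most $a/\phi$ plus the integral in \eqref{eq:var}. Thus
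\[
\E\big|v\cdot(T(x(z,\xi))-c_m)-S(\xi)\big|\ge R/12-O(d^{-1/2}).
\]
Given $\xi$, the points $x(z,\xi)$ and $c_m+a\xi v+z$ are uniform on two balls of radius $R$ in the same hyperplane. The centers are at most $a/\phi$ apart, so the total variation distance is at most $da/(\phi R)=O(d^{-1/2})$. The integrand is bounded, and so $\|T-T_0\|_{L^1(\mu_m)}\ge R/12-O(d^{-1/2})$. By \eqref{eq:spread}, this holds for at least half of the components. Hence $\|T-T_0\|_{L^2(\mu)}\ge1/480-O(d^{-1/2})$, which exceeds $10^{-3}$ for large $d$.
\end{proof}

\subsection{Proofs for the Gaussian spiked model}\label{app:gauss}

Write $y_j=Uu_j+w_j$. Let $Y$ be the matrix with rows $y_j$, and let $\hat\Sigma$ be their centered empirical covariance. Bars denote sample means. Constants may now depend on $\nu_*$ and $\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(i)]
Covariance estimation for sub-Gaussian vectors \citep[Chapter~4]{vershynin} gives
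\[
\|\hat\Sigma-I-(\lambda-1)UU^\top\|_{\mathrm{op}}=O_P(\sqrt{d/n}),\qquad\|Y\|_{\mathrm{op}}=O_P(\sqrt n).
\]
With probability tending to one, all $|x_i|$ and $|y_j|$ are at most $\sqrt n$, and $\|I+\hat\Sigma\|_{\mathrm{op}}\le\Lambda:=2+\lambda$. We work on this event. Then $|\Tp|\le\sqrt n$, while $\mu(|x|>\sqrt n)$ is exponentially small in $n$. So it suffices to consider test points with $|x|\le\sqrt n$.

\emph{Step 1: the first $K$ steps are nearly linear.} Let $\bar\theta_k$ be the mean of the $\hat\theta_k(x_i)$. Let $h_k$ be the supremum of $|\hat\theta_k(x)-\bar\theta_k|$ over $|x|\le\sqrt n$, and suppose $b:=2h_k\sqrt n\le1$. The matrix $\ell_{ij}=(\hat\theta_k(x_i)-\bar\theta_k)\cdot(y_j-\bar y)$ is bounded by $b$ and has centered rows and columns. So the row and column averages of $e^{\ell}$ are $1+O(b^2)$. By Lemma~\ref{lem:scale}, the entropic plan has log-density $\ell+u\oplus v$ with $\max_j|v_j|=O(b)$ and $\|v\|_n=O(b^2)$. Expanding the weights gives
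\[
\hat T_k(\theta)=\bar y+\hat\Sigma(\theta-\bar\theta_k)+O(h_k^2n^{3/2})\qquad\text{for }|\theta-\bar\theta_k|\le h_k .
\]
Also $\bar\theta_{k+1}=\bar\theta_k+\bar y$. Induction on $k\le K$ now gives $h_k\le3N\sqrt n\Lambda^k$ and
\begin{equation}\label{eq:lin}
\big|\hat\theta_k(x)-\bar\theta_k-N(I+\hat\Sigma)^k(x-\bar x)\big|\le CN^2n^{5/2}\Lambda^{2k}\le CNn^{-7}.
\end{equation}
Indeed, one step multiplies this error by at most $\Lambda$ and adds $O(N^2n^{5/2}\Lambda^{2k})$, and the choice of $N$ keeps $b\le1$.

\emph{Step 2: the last problem is $r$-dimensional.} Let $F=((I+\hat\Sigma)/(1+\lambda))^K$. Since $K\sqrt{d/n}\to0$, the top $r$ eigenvalues of $F$ tend to $1$ in probability. With probability tending to one, the others are at most $(\frac{3+\lambda}{2+2\lambda})^K\le n^{-10}$. By the Davis--Kahan theorem, the top eigenspace has an orthonormal basis $\hat U$ with $\|\hat U-U\|_{\mathrm{op}}=O_P(\sqrt{d/n})$. We choose it as a function of $\hat\Sigma$ and $U$.

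Given $Y$, the vectors $\hat U^\top x_i$ are i.i.d.\ $\mathcal N(0,I_r)$. By \eqref{eq:lin}, the points $\hat\theta_K(x_i)$ therefore have root mean square distance $N(1+\lambda)^K(\sqrt r+o_P(1))$ from their mean. Put $\kappa'=\kappa\sqrt r$ and $\hat u_j=\hat U^\top y_j$. Up to a term that depends only on $j$, the scores in the last step are
\begin{equation}\label{eq:score}
\hat X_K(x)\cdot y_j/\eps_K=z(x)\cdot\hat u_j/\kappa'+O(n^{-6}),
\end{equation}
where $z(x)=D\hat U^\top x$ and the $r\times r$ matrix $D$ tends to $I_r$ in probability.

\emph{Step 3: $\max_j|\hat u_j-u_j|\to0$.} These differences are the rows of $E=Y(\hat U-U)$, whose columns have norm $O_P(\sqrt d)$. Condition on the $u_j$. Let $V\subset\R^n$ be spanned by the all-ones vector and the columns of $YU$. An orthogonal matrix $O$ that fixes $V$ pointwise preserves the law of $Y$, leaves $\hat\Sigma$ unchanged, and sends $E$ to $OE$.

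The $V^\perp$ component of each column of $E$ thus has a uniformly distributed direction, so its largest entry is $O_P(\sqrt{d\log n/n})$. The vectors $(1,u_j)$ are bounded, and their empirical second moment converges to an invertible matrix. So the largest entry of the $V$ component is $O_P(\sqrt{d/n})$. Both bounds tend to zero.

\emph{Step 4: convergence of the weights.} Let $q_n(z,u)$ be the density of the entropic plan, with regularization $\kappa'$, between the empirical measures of the $z(x_i)$ and the $\hat u_j$. We extend it to all $(z,u)$ by the marginal equations. Let $q$ be the corresponding density for $\mathcal N(0,I_r)$ and $\nu_*$.

On the sample, the scores \eqref{eq:score} are $O_P(\sqrt{\log n})$. By Lemma~\ref{lem:scale} with $\zeta=0$, the remainder in \eqref{eq:score} changes the target potential by $n^{-6+o_P(1)}$ in $\|\cdot\|_n$, and hence by $o_P(1)$ uniformly. So the weights $p_j(x)$ of the last step satisfy
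\[
np_j(x)=(1+o_P(1))\,q_n(z(x),\hat u_j),\qquad\text{uniformly in $j$ and }|x|\le\sqrt n .
\]

By passing to subsequences, we may treat convergence in probability as almost sure convergence. The two empirical measures then converge weakly to $\mathcal N(0,I_r)$ and $\nu_*$. The first has bounded exponential moments of every order, and the second is supported in $\{|u|\le R+1\}$. Write $q_n=\exp(z\cdot u/\kappa'+f_n(z)+g_n(u))$ with $f_n(0)=0$. The $f_n$ are $(R+1)/\kappa'$-Lipschitz, so they have locally uniform subsequential limits. Along such a subsequence, the marginal equation for $g_n$ and the exponential moments give uniform convergence of $g_n$ on $\{|u|\le R+1\}$. The limit satisfies both marginal equations, so it defines $q$ by uniqueness. Thus $q_n\to q$ locally uniformly, and $q_n,q\le Ce^{C|z|}$ for $|u|\le R+1$.

Under $\mu$, the vector $(z(x),U^\top x)$ is Gaussian with bounded covariance, and $z(x)-U^\top x\to0$ in $L^2(\mu)$. With Step 3 and uniform integrability, this shows that
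\[
\Delta_n(x)=\mathbf 1_{|x|\le\sqrt n}\,\max_j\big|np_j(x)-q(U^\top x,u_j)\big|
\]
tends to zero in $L^2(\mu)$, in probability.

\emph{Step 5: convergence of the map.} For $|x|\le\sqrt n$,
\[
\Big|\Tp(x)-\frac1n\sum_jq(U^\top x,u_j)\,y_j\Big|\le\Delta_n(x)\,\|Y\|_{\mathrm{op}}/\sqrt n .
\]
The average on the left has i.i.d.\ terms. Its mean is $Ut_{\kappa'}(U^\top x)$, where $t_{\kappa'}$ is the entropic map from $\mathcal N(0,I_r)$ to $\nu_*$, and its total variance is at most $Ce^{C|U^\top x|}d/n$. Hence
\[
\|\Tp-T_*\|_{L^2(\mu)}\longrightarrow\|t_{\kappa'}-t_0\|_{L^2(\mathcal N(0,I_r))}\quad\text{in probability.}
\]
As $\kappa'\to0$, the entropic plans $\pi_{\kappa'}$ converge weakly to the unique optimal plan \citep[Section~5]{nutz}. Since $t_0$ is bounded and continuous almost everywhere, $\|t_{\kappa'}-t_0\|^2\le\int|u-t_0(z)|^2\dd\pi_{\kappa'}\to0$. This determines $\kappa_0$.
\end{proof}

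\begin{proof}[Proof of Theorem~\ref{thm:gauss}(ii)]
By $\chi^2$ concentration, with the stated probability we have $|y_j|^2\le2d$ and $|y_j-y_l|^2\ge d$ for all $j\ne l$. Fix such a sample, any $\eps$ and any $g$, and let $p(x)$ be the weights of $T_\eps$. For $v$ in the range of $U$,
\[
|\partial_vp|_1\le\frac{2R|v|}\eps\sum_{j\ne l}p_jp_l,\qquad
\dv T_\eps=\frac1{2\eps}\sum_{j,l}p_jp_l|y_j-y_l|^2\ge\frac d{2\eps}\sum_{j\ne l}p_jp_l .
\]
So $|\partial_vp|_1\le(4R|v|/d)\dv T_\eps$. For $x\sim\mu$, Gaussian integration by parts gives
\[
\E\dv T_\eps(x)=\E\,x\cdot T_\eps(x)\le\E\max_jx\cdot y_j\le2\sqrt{d\log n}.
\]
Let $x'$ be $x$ with its component $\xi=U^\top x$ replaced by an independent copy $\xi'$. Following \citet{pisier}, join the two along $\xi\cos t+\xi'\sin t$, $0\le t\le\pi/2$. At each time, the position has law $\mu$ and the velocity is an independent standard Gaussian vector in the range of $U$. Hence
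\[
\E|p(x)-p(x')|_1\le4\pi R\sqrt{r\log n/d}.
\]
The vector $t_0(\xi)$ is centered, bounded by $R$ and independent of $x'$. Therefore
\[
\E\,t_0(\xi)\cdot U^\top T_\eps(x)=\E\,t_0(\xi)\cdot U^\top\big(T_\eps(x)-T_\eps(x')\big)\le R^2\,\E|p(x)-p(x')|_1 .
\]
Expanding $\E|U^\top T_\eps(x)-t_0(\xi)|^2$ and using $\E|t_0(\xi)|^2=r\lambda$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(iii)]
Draw $U$ from the uniform distribution, and let $\Pi$ be the projection onto the span of the $y_j$. For $a\in\R^n$, we have $|U^\top\sum_ja_jy_j|\le R\sqrt n|a|$. Since $n=o(d)$, with probability tending to one we also have $|\sum_ja_jy_j|\ge|\sum_ja_jw_j|\ge\frac12\sqrt d|a|$ for all $a$. Hence $\|\Pi U\|_{\mathrm{op}}\to0$ in probability.

Let $O$ be a uniformly random orthogonal map that fixes this span pointwise, and set $U'=OU$. The joint law of $U$ and the $y_j$ is rotation invariant, and the source sample is independent of both. So $U'$ and $U$ have the same joint law with the data. Moreover $U^\top U'\to0$ in probability, because $O$ acts uniformly on a subspace of dimension $d-n$. The corresponding maps satisfy $|\langle T_*,T_*'\rangle|\le R^2\|U^\top U'\|_{\mathrm{op}}$, so $\|T_*-T_*'\|^2\to2r\lambda$. With probability tending to one, $\hat T$ is then at distance at least $\sqrt{r\lambda}/2$ from one of the two maps. These two events have the same probability, which must be at least $\frac12-o(1)$.
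\end{proof}

\end{document}
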